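# Minimum Hitting Set of Interval Bundles with Bounded Span: Tight Bounds under SETH and Unique Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the minimum hitting set of bundles problem, each set of a family lists several bundles of elements, and we seek a smallest collection of elements containing one bundle of each set. Gottschau and Leichter gave exact and approximation algorithms for interval bundles in terms of the span $k$, the largest distance along an ordering between two elements used by one set. We determine how far these algorithms can be improved.

For convex families with a fixed bundle size $a\ge2$, we lower the base of the running time from $4$ to a computable extremal constant $\beta_a$, which is optimal under the Strong Exponential Time Hypothesis. We prove that $\beta_2=3^{1/7}$ and $\beta_a^{\,a}=\Theta((a/\log a)^2)$.

For interval bundles in $d\ge2$ dimensions with bounded span and at most $r\ge2$ bundles per set, we obtain the approximation ratio $r-\min\{1,(r-1)/d\}$. Under the Unique Games Conjecture, every smaller ratio is NP-hard to achieve for some constant span. For $r=2$, span $1$ suffices.

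**Keywords** Hitting set · Interval bundles · Exact algorithms · Hardness of approximation

## 1 Introduction

An instance of the MINIMUM HITTING SET OF BUNDLES PROBLEM (MHSB) of Angel et al. [2] consists of a ground set $\Omega$ of $n$ elements and a family $\mathcal F$ of $m$ sets. Each $F\in\mathcal F$ is a nonempty collection of nonempty subsets of $\Omega$, called *bundles*. A set $S\subseteq\Omega$ *hits* $F$ if it contains some bundle of $F$, and it is a *solution* if it hits every $F\in\mathcal F$. The goal is a solution of minimum size. We write $F_{\max}$ for the largest number of bundles in a set.

Gottschau and Leichter [8] considered two special cases from scheduling. In the first, MHSIB, the elements $\Omega=[n]$ are time slots, the sets are jobs, and each bundle is an interval in which a job may run. The family is *convex* if, for each $F$, the union $I(F)$ of its bundles is an interval. It is *$a$-simple* if all bundles have size $a$.

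The second case models maintenance on a railway line [7]. The elements are trains, ordered separately for the two directions, and a job cancels consecutive trains in each direction. We allow any number $d$ of such orderings, call them *tracks*, and denote the problem by $d$-DIM MHSIB.

Jobs with short time windows lead to the parameter studied here. The *span* $k$ of an instance is the largest distance between two elements that lie on the same track and occur in bundles of the same set.

### 1.1 Related Work

MHSB has an $F_{\max}$-approximation [2]. Under the Unique Games Conjecture (UGC), this is optimal already for singleton bundles [13]. Under the Strong Exponential Time Hypothesis (SETH), singleton bundles also rule out running times $O^*((2-\varepsilon)^n)$ [4], where $O^*$ hides factors polynomial in the input size. On the other hand, MHSIB is solvable in polynomial time if each job has a fixed length and may start anywhere in its window [7, 12].

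The closest work is [8]. It solves MHSIB in time $O^*(4^k)$, and in polynomial time for convex families with $F_{\max}=2$. It proves NP-hardness for convex $a$-simple families with growing $a$ and leaves constant $a$ open. In two dimensions, it treats $1$-simple families with $F_{\max}=2$. For these it proves NP-hardness and derives the ratio $2-\frac1{k+1}$ from a theorem of Hochbaum [11].

Our rounding uses correlated thresholds, as in Lovász's theorem on $r$-partite hypergraphs and its extensions by Aharoni et al. [1]. Their bound for $d$-colorable hypergraphs of rank $r$ is $\max\{r-1,\,r-r/d\}$. There, no edge lies inside a color class, whereas our sets may lie inside a track. For hardness in the $r$-partite case, see [10].

Kumar et al. [14] showed how to turn integrality gaps into Unique Games hardness. Elbassioni et al. [6] applied this method with subsets as labels and obtained the threshold $d$ for hitting separated $d$-intervals with arbitrarily many points. We use the same method, and our contribution to this step lies in the gap instances.

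### 1.2 Our Results

*Convex interval bundles:* In Sect. 2, we define a constant $\beta_a$ by an extremal problem on sets of integers. For every fixed $a\ge2$, we solve convex $a$-simple instances in time $O^*(\beta_a^k)$. Under SETH no smaller base is possible, even with $n$ in place of $k$. This gives a fine-grained answer to the question left open in [8]. For $a=2$, the optimal base is $3^{1/7}<1.17$. For large $a$, it is $(\Theta(a/\log a))^{2/a}$.

*Multidimensional interval bundles:* In Sect. 3, we consider $d\ge2$ tracks and $F_{\max}\le r$, where $r\ge2$. In time $O^*(2^{O(k)})$ we achieve the ratio
$$\rho(d,r):=r-\min\Big\{1,\frac{r-1}{d}\Big\}.$$
Under the UGC, it is NP-hard to achieve $\rho(d,r)-\varepsilon$ for some constant span $k=k(d,r,\varepsilon)$, and $k=1$ suffices if $r=2$.

Thus, assuming the UGC and $\mathrm P\ne\mathrm{NP}$, the guarantee $2-\frac1{k+1}$ of [8] is optimal for $k=1$, while the best ratio is $3/2$ for every fixed $k\ge1$. For $r=2$ and families that are convex on each track, our algorithm is polynomial without any bound on the span.

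**Remark 1** A proof of the UGC has appeared in the preprint [17]. We keep the assumption visible in our statements. Given [17], the hardness results of Sect. 3 are unconditional NP-hardness results.

## 2 Minimum Hitting Set of Convex Interval Bundles

Fix $a\ge2$. All intervals in this section are intervals of integers, and an *$a$-interval* has $a$ elements. A *run* of a finite set $S\subseteq\mathbb Z$ is a maximal interval in $S$. We write $h_S(z):=|S\cap(-\infty,z]|$.

Convexity has the following effect. If $c\in I(F)$, then some bundle of $F$ contains $c$, so the $2a-1$ elements centered at $c$ hit $F$. At this price, the left part of one solution can be joined to the right part of another. The next definition describes families of partial solutions that gain nothing from such a join and that all miss a common convex set.

**Definition 1** An *$a$-code of length $\ell$* is a nonempty family $\mathcal W$ of subsets of $[\ell]$, all of the same size, such that

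- (C1) every run of every member has at least $a$ elements;
- (C2) $h_W(z+2a-1)-h_{W'}(z)\le 2a-2$ for all $W,W'\in\mathcal W$ and $z\in\mathbb Z$;
- (C3) every integer lies in an $a$-interval that is contained in no member.

Let $M_a(\ell)$ be the largest number of members of such a code, and let
$$\beta_a:=\sup_{\ell\ge1}M_a(\ell)^{1/(\ell+2a)}.$$

**Remark 2** We use three simple facts.

(i) Condition (C3) is automatic outside $[\ell]$. Since the members have equal size, (C2) is automatic unless $0\le z\le\ell-2a+1$.

(ii) Place $t$ copies of the *block* $D:=[1-a,\ell+a]$ side by side and choose a member of $\mathcal W$ in each. These *concatenations* form a code of length $t(\ell+2a)$, because $2a-1$ consecutive integers meet at most one copy of $[\ell]$.

(iii) The sets $[1,a]$ and $[3,a+2]$ form a code, so $\beta_a>1$.

We begin with the lower bound. Recall that SETH asserts that for every $\delta>0$ there is a $c$ such that $c$-SAT on $N$ variables cannot be solved in time $O^*(2^{(1-\delta)N})$.

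**Theorem 1** *Let $a\ge2$. On convex $a$-simple families,* MHSIB *is NP-hard. Under SETH, it cannot be solved on these families in time $O^*(\gamma^n)$ for any $1\le\gamma<\beta_a$.*

*Proof* Choose a code $\mathcal W$ of length $\ell$ with $|\mathcal W|>\gamma^{L}$, where $L:=\ell+2a$. Let $w$ be the size of its members. We first force every block to contain a member of $\mathcal W$, and then encode a formula.

Let $\mathcal G$ consist of all convex sets of $a$-intervals in $D$ that are hit by every member of $\mathcal W$. This family has constant size.

*Claim. If $S\subseteq D$ hits every set of $\mathcal G$, then $|S|\ge w$, with equality only if $S\in\mathcal W$.*

Let $(x_1,y_1],\dots,(x_p,y_p]$ be the runs of $S$ with at least $2a-1$ elements, from left to right. Put $y_0=-\infty$, $x_{p+1}=\infty$ and $J_i:=(y_i,x_{i+1}]\cap[\ell]$ for $0\le i\le p$.

We show that some $W_i\in\mathcal W$ satisfies $W_i\cap J_i\subseteq S$. We may assume $J_i\neq\emptyset$. Let $F$ consist of the $a$-intervals that meet $J_i$ and are not contained in $S$. These lie in $D$. They cover $J_i$, because an uncovered element would belong to a run of $S$ of length at least $2a-1$. Hence $F$ is convex. As $S$ does not hit $F$, we have $F\notin\mathcal G$, so some $W_i\in\mathcal W$ does not hit $F$. By (C1), each element of $W_i\cap J_i$ lies in an $a$-interval inside $W_i$. This interval is not in $F$ and is therefore contained in $S$.

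It follows that
$$
\begin{aligned}
|S|&\ge\sum_{i=0}^p\big(h_{W_i}(x_{i+1})-h_{W_i}(y_i)\big)+\sum_{i=1}^p(y_i-x_i)\\
&=w+\sum_{i=1}^p\big(y_i-x_i-h_{W_i}(y_i)+h_{W_{i-1}}(x_i)\big).
\end{aligned}
$$
By (C2) with $z=x_i$,
$$h_{W_i}(y_i)-h_{W_{i-1}}(x_i)\le(2a-2)+(y_i-x_i-2a+1)=y_i-x_i-1.$$
Thus $|S|\ge w+p$. If $|S|=w$, then $p=0$ and $S=W_0$. This proves the claim.

We now group variables as in [15]. Choose $s$ so large that $b:=\lfloor s\log_2|\mathcal W|\rfloor$ satisfies $2^b>\gamma^{sL}$, and fix a surjection $\mathcal W^s\to\{0,1\}^b$. Given a $c$-CNF formula with $N$ variables, split the variables into $\lceil N/b\rceil$ groups of at most $b$, and give each group $s$ blocks. The $t=s\lceil N/b\rceil$ blocks form the ground set $[n]$ with $n=tL$. Put a copy of $\mathcal G$ in each block. By the claim, the sets of size at most $tw$ that hit all these copies are exactly the concatenations. Each concatenation encodes a truth assignment, and every assignment occurs.

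A clause depends on at most $cs$ blocks. For each choice $\chi$ of members of $\mathcal W$ on these blocks that falsifies the clause, add the set
$$F_\chi:=\{U\subseteq[n]:\ U\text{ is an $a$-interval contained in no concatenation that agrees with }\chi\}.$$
Every element of $[n]$ lies in an $a$-interval of $[n]$ that is contained in no concatenation at all. This follows from (C3) inside the copies of $[\ell]$ and is trivial outside them. Hence $F_\chi$ is convex.

A concatenation that agrees with $\chi$ does not hit $F_\chi$. Suppose instead that it uses $W$ on a block where $\chi$ prescribes $W'\ne W$. Since $|W|=|W'|$, condition (C1) gives an $a$-interval inside $W$ that is not inside $W'$. This interval belongs to $F_\chi$.

So a solution of size at most $tw$ exists if and only if the formula is satisfiable. For fixed $c$ the reduction is polynomial, which gives NP-hardness. Moreover, $\gamma^n=O(2^{(1-\delta)N})$ for some $\delta>0$ independent of $c$. □

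The matching algorithm does not need to know $\beta_a$ or any code. Codes appear only when we count its states.

**Theorem 2** *For every fixed $a\ge2$, convex $a$-simple instances of* MHSIB *with span $k$ can be solved in time $O^*(\beta_a^k)$.*

*Proof* For $0\le y\le n$, a *completion* of $T\subseteq[y]$ is a set $R\subseteq(y,n]$ such that $T\cup R$ is a solution. Call $T$ a *$y$-prefix* if $(y,n]$ is a completion, and let $g(y)$ be the minimum size of a $y$-prefix. A $y$-prefix $T$ *dominates* a $y$-prefix $T'$ if $|T|\le|T'|$ and every completion of $T'$ is one of $T$.

For $y\ge2a-1$, take a minimum $(y-2a+1)$-prefix and add the interval $(y-2a+1,y]$ to it. Call the resulting $y$-prefix $T_y^*$, and put $c:=y-a+1$. Then:

(a) $T_y^*$ hits every $F$ with $\min I(F)\le c$.

(b) $T_y^*$ dominates every $y$-prefix $T$ with $|T|\ge|T_y^*|=g(y-2a+1)+2a-1$.

For (a), the added interval hits $F$ if $c\in I(F)$. If $\max I(F)<c$, then $F$ is hit by the solution $T_y^*\cup(y,n]$ and hence by $T_y^*$. For (b), all remaining sets lie in $(c,n]$, and on this range $T_y^*\cup R$ contains $T\cup R$.

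We compute lists $\mathcal L_y$ of $y$-prefixes such that every $y$-prefix is dominated by a member of $\mathcal L_y$. Start with $\mathcal L_0=\{\emptyset\}$. For $y=1,\dots,n$, proceed as follows.

1. Take as candidates all $y$-prefixes of the form $T$ or $T\cup\{y\}$ with $T\in\mathcal L_{y-1}$. From each candidate, delete every run that has fewer than $a$ elements and does not contain $y$.
2. If $y\ge2a-1$, build $T_y^*$ from a smallest member of $\mathcal L_{y-2a+1}$. Discard all candidates of size at least $|T_y^*|$, and then insert $T_y^*$.
3. For each candidate $T$, let $F(T)$ be a set not hit by $T$ with smallest $\min I(F)$, breaking ties by a fixed order. The *signature* of $T$ is $(F(T),\,T\cap I(F(T)))$, or empty if $T$ hits all sets. Let $\mathcal L_y$ contain one smallest candidate for each signature.

The runs deleted in Step 1 never help to cover a bundle, and Step 2 is justified by (b). For Step 3, note that $\max I(F(T))>y$. Two candidates with the same nonempty signature therefore agree from $\min I(F(T))$ onwards, and both hit all sets that begin earlier. So candidates with equal signatures have the same completions. The domination property follows by induction, and a smallest member of $\mathcal L_n$ is optimal.

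It remains to bound $|\mathcal L_y|$. Fix $F$, put $x:=\min I(F)$, and let $\mathcal T:=\{T\in\mathcal L_y:F(T)=F\}$. We claim that all $T,T'\in\mathcal T$ satisfy
$$h_T(z+2a-1)\le g(z)+2a-2\le h_{T'}(z)+2a-2\qquad(x\le z\le y-2a+1).\tag{1}$$
The second inequality holds because $T'\cap[z]$ is a $z$-prefix.

For the first, trace $T$ back through Step 1 until reaching a set inserted in Step 2, say at time $y_0$. Put $y_0=0$ if there is none. Sets that are hit stay hit in Step 1, so (a) gives $x>y_0-a+1$. Hence $z+2a-1>y_0$, and the ancestor of $T$ at time $z+2a-1$ survived the discarding in Step 2. That ancestor has at most $g(z)+2a-2$ elements and contains $T\cap[z+2a-1]$. This proves (1).

The members of $\mathcal T$ have distinct traces on $[x,y]$. If $y-x<4a$, then $|\mathcal T|\le2^{4a}$. Otherwise, we use that no $T\in\mathcal T$ contains $2a-1$ consecutive elements of $I(F)$. So $T$ omits some $x'\in[x,x+2a-2]$ and some $y'\in[y-2a+2,y]$. Group the members of $\mathcal T$ by
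$$x',\quad y',\quad T\cap[x,x'],\quad T\cap[y',y],\quad h_T(x'),\quad h_T(y').$$
There are $O(n^2)$ groups.

Within a group, the traces on $(x',y')$ are distinct and have equal size. After translation, they satisfy (C1) by Step 1, and (C2) by (1) and Remark 2(i). They satisfy (C3) because the bundles of $F$ cover $(x',y')$ and lie in no member of $\mathcal T$. Thus each group is a code of length at most $k$. Since $M_a(k)\le\beta_a^{k+2a}$, we obtain $|\mathcal L_y|=O(mn^2\beta_a^k)$. With Step 3 implemented by sorting, the time bound follows. □

We now evaluate the constant.

**Theorem 3** *The constants $\beta_a$ have the following properties.*

*(i) $\beta_2=3^{1/7}$.*

*(ii) $\beta_a^{\,a}=\Theta((a/\log a)^2)$ as $a\to\infty$.*

*(iii) For all $\ell\ge2a$,*
$$M_a(\ell+2a)^{1/(\ell+4a)}\le\beta_a\le\big(4a^2M_a(\ell+2a)\big)^{1/\ell}.$$
*In particular, $\beta_a$ can be computed to any precision.*

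*Proof* (i) In a $2$-code of length $\ell$, all runs have exactly two elements, by (C1) and (C2). So all members have the same number $t$ of runs, and we may assume $t\ge1$. Let $P_i$ be the set of positions at which the $i$-th run of some member starts, and put $s_i:=|P_i|$.

By (C3), $P_i$ contains no two consecutive integers. Also, $\min P_{i+1}\ge\max P_i+3$. Otherwise, for $z=\max P_i-1$, there would be members with $h_W(z+3)\ge2i+1$ and $h_{W'}(z)=2i-2$, contradicting (C2). Together these facts give $\ell+1\ge\sum_i(2s_i+1)$.

Every integer $s\ge1$ satisfies $s\le3^{(2s+1)/7}$. This is checked directly for $s\le3$ and follows from $4/3<3^{2/7}$ for larger $s$. Hence the code has at most $\prod_is_i\le3^{(\ell+1)/7}$ members, and $\beta_2\le3^{1/7}$.

Conversely, for $i=1,\dots,t$, let the $i$-th run start at any of $7i-6$, $7i-4$, $7i-2$. This gives $3^t$ subsets of $[7t]$. No two possible starts are consecutive, so (C3) holds. The $i$-th run lies in the cell $[7i-6,7i-1]$, and (C2) is clear when $(z,z+3]$ meets at most one cell. Otherwise $z=7i-2$ for some $i$, and then $h_W(z+3)\le2i+1$ and $h_{W'}(z)\ge2i-1$. Letting $t\to\infty$ gives $\beta_2\ge3^{1/7}$.

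(ii) Let $a$ be large, and define $\lambda>1$ by $\lambda^{a-1}=(a/\ln a)^2$. Then $\lambda-1\ge\ln\lambda\ge(\ln a)/a$, so $\lambda^{a-1}(\lambda-1)^2\ge1$. Equivalently,
$$\lambda^{-1}+\sum_{j\ge a}\lambda^{-j-1}\le1.$$
By (C1), the incidence word of a member, followed by a zero, factors into the words $0$ and $1^j0$ with $j\ge a$. Induction on the length shows that there are at most $\lambda^{\ell+1}$ such words of length $\ell+1$. Thus $\beta_a\le\lambda$, which gives the upper bound.

For the lower bound, put $s:=\lfloor a/\ln a\rfloor\le a/3$ and $b:=a+s-1$. Choose $j_i,o_i\in[0,s-1]$ for $i\in[t]$, with $o_t=0$. Form the set of positive integers with $t$ runs in which

- the $i$-th run is preceded by exactly $(i-1)s+j_i$ positive non-elements, and
- the first $i$ runs have $ib+o_i$ elements in total.

We obtain $s^{2t-1}$ subsets of $[t(b+s)]$ of equal size, and they satisfy (C1). An $a$-interval inside an $i$-th run starts in $(i-1)(b+s)+[1,3s-2]$. These ranges contain no $a$ consecutive integers, so (C3) holds.

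Suppose that (C2) fails for $W,W'$ and some $z\ge0$. Let $e$ be the number of non-elements of $W$ in $[z+2a-1]$. Then $W'$ has at least $e$ non-elements in $[z]$. Put $i:=\min\{t,\lfloor e/s\rfloor+1\}$. At most $i$ runs of $W$ have begun by position $z+2a-1$, and at least $i-1$ runs of $W'$ have ended by position $z$. Hence
$$h_W(z+2a-1)-h_{W'}(z)\le(ib+s-1)-(i-1)b\le2a-2,$$
a contradiction. Letting $t\to\infty$ gives $\beta_a^{\,a}\ge s^{2a/(a+2s)}\ge s^2\exp(-4)$.

(iii) The lower bound holds by definition. For the upper bound, consider a code of length less than $t\ell$. For a member $W$ and $0\le j\le t$, let $z_j$ be the least non-element that is at least $j\ell$. By (C2), $z_j\le j\ell+2a-2$, and for given $z_j$ there are at most $2a-1$ possible values of $h_W(z_j)$.

So there are at most $(4a^2)^t$ possibilities for these data. Once they are fixed, the traces on each $(z_{j-1},z_j)$ form a translated code of length at most $\ell+2a$, by Remark 2(i). The whole code therefore has at most $(4a^2M_a(\ell+2a))^t$ members. Applying this to long concatenations of an arbitrary code gives the upper bound. Since $M_a(\ell)\le2^\ell$, the ratio of the two bounds tends to $1$. □

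## 3 Minimum Hitting Set of $d$-Dimensional Interval Bundles

With two or more tracks, a set can link distant parts of different orderings, and bounded span no longer makes the problem easy to solve exactly. We determine how much it still helps with approximation.

**Definition 2** In an instance of $d$-DIM MHSIB, $\Omega$ is the disjoint union of totally ordered tracks $N_1,\dots,N_d$, and each bundle meets each track in a possibly empty interval. The family is *$d$-dim-convex* if, for each set, the union of its bundles also meets each track in a possibly empty interval.

Fix $d,r\ge2$ and put
$$\sigma:=r-\frac{r-1}{d}=\frac{r(d-1)+1}{d},\qquad\rho:=\rho(d,r)=\max\{\sigma,\,r-1\}.$$

Our hard instances are assembled from copies of a small one. A *seed* consists of a hypergraph $H$ on disjoint parts $B_1,\dots,B_d$ and random subsets $S_i\subseteq B_i$ with rational distributions. Each edge $e$ must have at most $r$ vertices, meet at most two parts, and satisfy
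$$\sum_{i=1}^d\Pr[S_i\cap e\ne\emptyset]\ge1.\tag{2}$$
The *gap* of the seed is $\tau(H)/\sum_i\mathbb E|S_i|$, where $\tau(H)$ is the minimum size of a vertex cover of $H$.

The next lemma is a version of the transfer method of [14, 6]. We include a proof to keep track of the span and to avoid weights.

**Lemma 1** *Assume the UGC. Fix a seed with gap $\Gamma$, and let $\varepsilon>0$. It is NP-hard to approximate $d$-*DIM MHSIB *within $\Gamma-\varepsilon$ on $1$-simple instances with $F_{\max}\le r$ and span at most $\max_i|B_i|-1$.*

*Proof* A unique game is a bipartite graph with sides $V,V'$ and a permutation $\varphi_{vw}$ of $[R]$ for each edge $vw$. A labeling $\lambda:V\cup V'\to[R]$ satisfies $vw$ if $\lambda(w)=\varphi_{vw}(\lambda(v))$. We use the following form of the UGC [13, Sect. 3]. For every $\eta>0$ there is an $R$ such that, for games in which all vertices of $V'$ have equal degree, it is NP-hard to distinguish these cases:

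- Yes: some labeling satisfies all edges at each of at least $(1-\eta)|V'|$ vertices of $V'$.
- No: no labeling satisfies more than an $\eta$-fraction of the edges.

For a finite set $\Sigma$ with the uniform measure and $f:\Sigma^R\to[0,1]$, let $\mathrm{Inf}_t^{\le \Delta}(f)$ be the influence of coordinate $t$ up to degree $\Delta$. It is convex in $f$ and at most $1$, and its sum over $t$ is at most $\Delta$. We need the following consequence of [5, Theorem 3.1].

**Theorem 4** (Dinur, Mossel and Regev [5]) *Let $K$ be a symmetric, irreducible and aperiodic Markov operator on $\Sigma$, and let $\mu>0$. There are $\kappa>0$ and $\Delta$, independent of $R$, with the following property. If $f,g:\Sigma^R\to[0,1]$ have means at least $\mu$ and $\langle f,K^{\otimes R}g\rangle=0$, then $\mathrm{Inf}_t^{\le \Delta}(f)\ge\kappa$ for some $t$.*

Let $\delta>0$ be small and $B:=\bigcup_iB_i$. Write each $S_i$ as $S_i(\omega)$, where $\omega$ is uniform in $[q]$ and $q\ge1/\delta$. Put $\Sigma:=[q]\cup\{*\}$ and $S_i(*):=B_i$. Define $K$ by
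$$K(\omega,\omega)=\frac q{q+1},\qquad K(\omega,*)=K(*,\omega)=K(*,*)=\frac1{q+1}\qquad(\omega\in[q]),$$
with all other entries zero. Take $\kappa,\Delta$ from Theorem 4 for $\mu=\delta/2$, and choose $\eta<\min\{\delta,\delta\kappa^2/(8\Delta)\}$.

Suppose that an edge $e$ of $H$ meets $B_i$ and $B_j$ with $i<j$. By (2), there is a permutation $\pi_e$ of $[q]$ such that $S_i(\omega)\cup S_j(\pi_e(\omega))$ meets $e$ for every $\omega$. Put $\pi_e(*)=*$. Call $(\omega,\omega')\in\Sigma^2$ *$e$-compatible* if $\omega'=\pi_e(\omega)$ or one of the entries is $*$. In either case, $S_i(\omega)\cup S_j(\omega')$ meets $e$.

Given a game, let $X:=V'\times\Sigma^R$. Track $N_i$ is $X\times B_i$, ordered so that each $\{x\}\times B_i$ is an interval. All bundles are singletons, so we describe each set by its elements.

- For an edge $e$ inside one part, add $\{x\}\times e$ for every $x\in X$.
- For an edge $e$ meeting $B_i$ and $B_j$ with $i<j$, add $(\{x\}\times(e\cap B_i))\cup(\{x'\}\times(e\cap B_j))$ for every *$e$-linked* pair $(x,x')$. Here $x=(w,\xi)$ and $x'=(w',\xi')$ are $e$-linked if there are game edges $vw,vw'$ such that $(\xi_{\varphi_{vw}(t)},\xi'_{\varphi_{vw'}(t)})$ is $e$-compatible for all $t$.

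The instance has polynomial size and the required span.

In the Yes case, consider $x=(w,\xi)$. If all edges at $w$ are satisfied, select $\{x\}\times\bigcup_iS_i(\xi_{\lambda(w)})$. Otherwise select $\{x\}\times B$. Sets of the first kind are hit by (2), and sets of the second kind are hit by compatibility. This solution has size at most
$$|X|\Big(\sum_i\mathbb E|S_i|+2\delta|B|\Big).$$

In the No case, fix a solution. The *type* of $x$ is the set of $b\in B$ for which $(x,b)$ is selected. Suppose that a set $A$ of at least $\delta|X|$ nodes has a common type that misses an edge $e$. Then $e$ meets two parts, and $A$ contains no $e$-linked pair.

For $w\in V'$, let $f_w$ be the indicator of $\{\xi:(w,\xi)\in A\}$. For $v\in V$, define
$$f_v(\zeta):=\mathbb E_{vw}\,f_w(\zeta\circ\varphi_{vw}^{-1}),\qquad g_v(\zeta):=f_v(\pi_e\circ\zeta),$$
where the average is over the edges at $v$. As $A$ has no $e$-linked pair, $\langle f_v,K^{\otimes R}g_v\rangle=0$.

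If $v$ is the endpoint of a uniformly random edge, then $\mathbb Ef_v=\mathbb Eg_v\ge\delta/2$ with probability at least $\delta/2$. Label each such $v$ with the coordinate $t$ from Theorem 4. By convexity, at least a $\kappa/2$-fraction of the edges $vw$ at $v$ satisfy $\mathrm{Inf}^{\le \Delta}_{\varphi_{vw}(t)}(f_w)\ge\kappa/2$. Each $f_w$ has at most $2\Delta/\kappa$ coordinates with such influence. Label $w$ with a random one of them, or arbitrarily if there is none. In expectation, this satisfies at least a fraction $\delta\kappa^2/(8\Delta)>\eta$ of the edges, a contradiction.

Hence all but at most $2^{|B|}\delta|X|$ nodes have a vertex cover of $H$ as their type. The solution therefore has size at least $(1-2^{|B|}\delta)\tau(H)|X|$. The lemma follows for small enough $\delta$. □

**Theorem 5** *Assume the UGC, and let $d,r\ge2$ and $\varepsilon>0$. There is a constant $k$ such that it is NP-hard to approximate $d$-*DIM MHSIB *within $\rho(d,r)-\varepsilon$ on $1$-simple instances with $F_{\max}\le r$ and span at most $k$. For $r=2$, this holds with $k=1$ and $d$-dim-convex families.*

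*Proof* For $r=2$, let $H$ be the complete graph on $d$ parts of size two, and let $S_i$ be a uniformly random singleton in $B_i$. The gap is $(2d-1)/d=\rho$. Lemma 1 yields $1$-simple instances of span $1$, and such instances are $d$-dim-convex.

For $r\ge3$, we construct seeds with gaps approaching $\sigma$ and $r-1$. Their edges are modeled on the noisy shifts used by Bansal and Khot [3]. Fix a small rational $\delta>0$, an integer $p\ge2$ and a large $s$. Call $(b^0,\dots,b^{p-1})$ with $b^j\in\mathbb Z_p^s$ a *near line* if, in all but at most $\delta s$ coordinates, some $b^j$ is zero.

Any sets $O_0,\dots,O_{p-1}\subseteq\mathbb Z_p^s$ of density at least $\delta$ admit a near line with $b^j\in O_j$. Indeed, by the bounded differences inequality [16], for large $s$ the points within Hamming distance $\delta s/p$ of $O_j$ have density greater than $1-1/p$. By a union bound, there is a $b$ such that each $b+j\mathbf 1$ is within this distance of some $b^j\in O_j$. These points form a near line.

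Let $Z$ be the following random subset of $\mathbb Z_p^s$. With probability $\delta$, it is the whole space. Otherwise, it is $\{b:b_t=0\}$ for a uniformly random coordinate $t$. Its expected density is at most $1/p+\delta$.

*Gap $\sigma$.* Take $p=r$. Let each $B_i$ be a copy of $\mathbb Z_r^s$, with $S_i$ distributed as $Z$. There are two kinds of edges.

- Within each part, every coset $\{b+j\mathbf 1:j\in\mathbb Z_r\}$ is an edge.
- For all $i\ne i'$, every near line is an edge, with $b^0,\dots,b^{r-2}$ placed in $B_i$ and $b^{r-1}$ placed in $B_{i'}$.

A coset in $B_i$ always meets $S_i$. For a near line, the sum in (2) is at least $2\delta+(1-\delta)^2\ge1$.

A vertex cover contains at least a $1/r$-fraction of each part, because of the cosets. It omits a $\delta$-fraction or more of at most one part, because of the near lines. The gap is therefore at least
$$\frac{(d-1)(1-\delta)+1/r}{d(1/r+\delta)},$$
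which tends to $\sigma$ as $\delta\to0$.

*Gap $r-1$.* Take $p=r-1$. Let $B_1=\mathbb Z_p^s$ and $S_1=Z$. Let $B_2$ have the same size, and let $S_2$ equal $B_2$ with probability $\delta$ and be empty otherwise. All other parts are empty. Each near line in $B_1$, together with any one vertex of $B_2$, is an edge. Again, the sum in (2) is at least $2\delta+(1-\delta)^2$.

A vertex cover contains all of $B_2$ or more than a $(1-\delta)$-fraction of $B_1$. The gap is at least $(1-\delta)/(1/p+2\delta)$, which tends to $r-1$. Lemma 1 completes the proof. □

The matching algorithm uses a relaxation that describes each single track exactly.

**Theorem 6** *Let $d,r\ge2$. For instances of $d$-*DIM MHSIB *with $F_{\max}\le r$, a $\rho(d,r)$-approximation can be computed deterministically*

*(i) in time $O^*(2^{O(k)})$, where $k$ is the span; and*

*(ii) in polynomial time, for any span, if $r=2$ and the family is $d$-dim-convex.*

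*Proof* Let $\mathcal S_i$ consist of all $T\subseteq N_i$ for which $T\cup(\Omega\setminus N_i)$ is a solution. These are the solutions of an instance of MHSIB. That instance contains the set $\{U\cap N_i:U\in F\}$ for each $F$ whose bundles all meet $N_i$.

We can minimize any linear function over $\mathcal S_i$. Elements of negative weight are simply included. In case (i), we use dynamic programming over the last $k$ decisions. In case (ii), the instance is convex with at most two bundles per set, and such instances are solvable in polynomial time for nonnegative weights [8, Theorem 2 and Remark 1].

Let $P_i$ be the convex hull of the incidence vectors of $\mathcal S_i$, and consider the relaxation
$$\min\sum_{e\in\Omega}x_e\quad\text{subject to}\quad x|_{N_i}\in P_i\ \ (i\in[d]),\qquad\sum_{U\in F}\min_{e\in U}x_e\ge1\ \ (F\in\mathcal F).$$
This is a linear program once we add a variable for each minimum. By the equivalence of optimization and separation [9], we can find an optimal $x$ within the stated time.

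Make three random choices. First, choose $i\in[d]$ uniformly. Second, choose $T\in\mathcal S_i$ with $\Pr[e\in T]=x_e$ for all $e\in N_i$. Third, independently choose $v\in(0,1/r]$ with distribution function
$$G(v):=\frac{\sigma d\,v}{d-1+v}.$$
This function increases from $G(0)=0$ to $G(1/r)=1$. Put $u:=(1-v)/(r-1)$, so that $v\le1/r\le u$. Define
$$A:=\{e\notin N_i:x_e\ge v\}\cup\{e\in N_i:x_e\ge u\},\qquad S:=A\cup\{e\in T:x_e\ge v\}.$$

The set $S$ is a solution for every choice of $i$, $v$ and $T\in\mathcal S_i$. Suppose that it does not hit $F$, and choose $e_U\in U\setminus S$ for each $U\in F$. Then $\sum_Ux_{e_U}\ge1$, and each term is less than $u$. If one term were less than $v$, the sum would be less than $(r-1)u+v=1$. So all terms are at least $v$, which forces every $e_U$ into $N_i\setminus T$. But then $T\cup(\Omega\setminus N_i)$ does not hit $F$, contradicting $T\in\mathcal S_i$.

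Next we show that $\Pr[e\in S]\le\rho\xi$, where $\xi:=x_e$. This is clear if $\xi\ge1/(r-1)$.

If $\xi<1/r$, then $e$ is selected exactly when $v\le\xi$ and either $e\notin N_i$ or $e\in T$. Hence
$$\Pr[e\in S]=G(\xi)\,\frac{d-1+\xi}{d}=\sigma\xi\le\rho\xi.$$

If $1/r\le\xi<1/(r-1)$, put $y:=1-(r-1)\xi\in(0,1/r]$. Then $e$ is omitted exactly when $e\in N_i\setminus T$ and $v<y$. Hence
$$\Pr[e\in S]=1-\frac{1-\xi}{d}\,G(y)=\frac{d-1+y-\sigma y+\sigma\xi y}{d-1+y}.$$
Since $\sigma\le\rho$, it suffices to show that
$$d-1+y-\sigma y\le\rho(d-1)\xi.$$
Both sides are affine in $\xi$, so we check the endpoints. At $\xi=1/r$, the left side equals $\sigma(d-1)/r$, and the inequality follows from $\sigma\le\rho$. At $\xi=1/(r-1)$, it equals $d-1$, and the inequality follows from $r-1\le\rho$.

Thus $\mathbb E|S|\le\rho\sum_ex_e$. To remove the randomness, note that only $O(dn)$ pairs $(i,A)$ occur. For each pair, compute $T\in\mathcal S_i$ minimizing $|T\setminus A|$. The set $A\cup T$ is a solution by the argument above. It is no larger than any outcome $S$ for the same pair, because $S\cap N_i\in\mathcal S_i$. We return the smallest of these sets. □

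## 4 Conclusion

Under SETH, the best base of the running time for convex $a$-simple families is $\beta_a$, whether it is measured in the span or in the number of elements. Under the UGC and $\mathrm P\neq\mathrm{NP}$, the best ratio achievable for every constant span on $d\ge2$ tracks with at most $r\ge2$ bundles per set is $r-\min\{1,(r-1)/d\}$.

Two questions remain. First, we have a closed form for $\beta_a$ only when $a=2$, and we do not know whether $\beta_a$ is always algebraic. Second, for $r\ge3$ our hard instances need a span that grows as $\varepsilon\to0$, so the exact threshold for a given small span is still open in that case.
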